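# Exponential inefficiency of dynamic marginal cost tolls in multi-scale transportation networks with cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-scale transportation networks with logit path preferences and marginal cost feedback tolls. On a fixed network, these tolls are known to keep the traffic near the social optimum when the update rate and the noise are small enough. We show that this guarantee is far from uniform over networks with cycles. For every update rate $\eta$ and noise parameter $\beta$, we construct networks, tuned to these parameters, with at most $m$ links and four paths, each taking about one unit of time at any flow. With no tolls, or with any constant tolls, the long-run total latency is nearly optimal. With marginal cost tolls, starting from the empty network, it is exponential in $m$. Conversely, if every path takes at most one unit of time at any flow, then under any toll policy the long-run latency is at most exponential in $m$, and it is at most $3$ when $\eta\le 1/(4m)$. For a bound valid for all $\beta$, this rate is optimal up to a logarithmic factor.

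## I. INTRODUCTION

Marginal cost pricing aligns selfish route choices with the social optimum using only local measurements [1]. Whether it still does so when vehicles take time to cross the network can be studied in the multi-scale model of Como, Savla, Acemoglu, Dahleh and Frazzoli [2], where traffic densities evolve together with slowly updated path preferences. Maggistro and Como [3], [4] extended that model to flow-dependent tolls and to networks with cycles. Their theorem places the flow asymptotically within a distance $\delta(\eta)$ of a perturbed equilibrium, where $\delta(\eta)\to0$ with the update rate $\eta$. Under marginal cost tolls and small noise, that equilibrium is nearly optimal. In all the experiments of [3], these tolls also outperformed constant ones.

The tolls need no knowledge of the network, but the function $\delta$ depends on it. In this paper we determine how bad this dependence can be. We measure time so that every path takes at most one unit at any flow. Small $\eta$ then means that preferences hardly change during a trip along any path.

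Our main result is that no fixed separation of time scales is enough. For all $\eta$ and $\beta$, the worst long-run total latency under marginal cost tolls is $\exp(\Theta(m))$ on networks with $m$ links. The loss occurs on networks that are nearly optimal without tolls. The toll on one link makes the preferences oscillate slightly, and a two-way street turns this oscillation into a drift towards its middle, where the vehicles accumulate. Cycles are essential, since on acyclic networks the long-run latency is at most $4$. We also show that the update rate needed for a bound uniform in the network and in $\beta$ is of order $1/m$, up to a logarithmic factor.

Oscillations caused by adaptive routing are well known. They were observed in [4] for marginal cost tolls after adding information delays, and established in [5] for a replicator model. Tolled Nash flows over time may also fail to settle [6]. For vehicles kept on cycles, the closest work is that of Graf and Harks [7] on untolled instantaneous dynamic equilibria in queueing networks. They bound the single-sink price of anarchy between $\Omega(U\log\tau)$ and $O(U\tau)$, for total volume $U$ and total transit time $\tau$. Exponential hitting times are known for random walks on adversarially changing graphs [8], while a fixed stationary distribution gives polynomial bounds [8], [9]. In our lower bound there is no adversary and no information delay, and the slow variation is produced by the tolls themselves. We borrow three ideas: the oscillation of a relay with lags [10], the rectification of a zero-mean signal by a ratchet [11], and Dirichlet form estimates for likelihood ratios, as in [9].

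Section II recalls the model and Section III states the results. Section IV proves the upper bounds, Section V gives the construction, and Section VI concludes.

### A. Notation

We write $s_+=\max\{s,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Upper and lower limits are taken as $t\to\infty$, and differential inequalities hold almost everywhere.

## II. MODEL DESCRIPTION

### A. Network characteristics

A network is a directed multigraph with an origin $o$, a destination $d$ and a set $\mathcal E$ of $m$ links. Link $e$ goes from $\theta_e$ to $\kappa_e$. A *path* is a simple $o$–$d$ path, and every node and link lies on one. Let $A$ be the link-path incidence matrix.

Density and flow are related by $f_e=\mu_e(x_e)$. As in [3], $\mu_e$ is continuously differentiable, strictly increasing and strictly concave, with $\mu_e(0)=0$ and $\mu_e'(0)<\infty$. The delay and the marginal cost are
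$$T_e(f)=\frac{\mu_e^{-1}(f)}{f},\qquad M_e(f)=(\mu_e^{-1})'(f)=T_e(f)+fT_e'(f).$$
Thus $T_e$ is the running average of $M_e$, and every positive, continuous, strictly increasing $M_e$ on $\mathbb R_+$ defines an admissible link. Put
$$\tau_e=\sup T_e=\sup M_e,\qquad D=\max_p\sum_{e\in p}\tau_e .$$
We call $D$ the *duration* of the network. If $D<\infty$, capacities are infinite and every path preference is feasible.

### B. Path choice and traffic dynamics

The path preference $z$ is a probability vector over paths. Let $y=Az$ and $y_v=\sum_{\theta_e=v}y_e$. The flow arriving at a node is $\lambda_o=1$ at the origin and $\lambda_v=\sum_{\kappa_e=v}f_e$ elsewhere. With tolls $w$, the logit dynamics of [3] are
$$\dot x_e=G_e\lambda_{\theta_e}-f_e,\qquad \dot z=\eta(F-z),\tag{1}$$
$$G_e=\frac{y_e}{y_{\theta_e}},\qquad F_p=\frac{\exp(-\beta (A'(T(f)+w))_p)}{\sum_q\exp(-\beta (A'(T(f)+w))_q)} .$$
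Initial conditions always have $x(0)\ge0$ and $z(0)>0$, so $z(t)>0$ for all $t$.

The *marginal cost tolls* are $w_e=f_eT_e'(f_e)$. Under them the perceived cost of link $e$ is $M_e(f_e)$. The total latency is
$$\mathcal L=\sum_e f_eT_e(f_e)=\sum_e x_e ,$$
and the social optimum $\mathcal L^*$ is its minimum over static unit flows.

We shall use the following scaling. Multiplying delays, tolls, densities and time by $s$ turns a solution with parameters $(s\eta,s\beta)$ into one with parameters $(\eta,\beta)$.

## III. MAIN RESULTS

**Definition 1 (Trap).** Fix $\eta,\beta>0$. A network is an *$(\varepsilon,K)$-trap* if it has four paths, each with delay in $[1-\varepsilon,1]$ at every flow vector, and the following hold.

1. For every constant toll vector and every initial condition, $\limsup\mathcal L\le1$.
2. Under marginal cost tolls, $\liminf\mathcal L\ge K$ for the solution starting from $x=0$ and uniform $z$, and for all solutions starting close enough to it.
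3. Each marginal cost toll is non-decreasing on an interval $[0,\bar f_e]$, and $\limsup f_e<\bar f_e$ along these solutions.

In a trap $\mathcal L^*\ge1-\varepsilon$. Hence zero tolls and the constant marginal cost tolls of [3] are both optimal within a factor $1/(1-\varepsilon)$.

**Theorem 2.** *For all $\eta,\beta>0$ and $\varepsilon\in(0,1)$ there are $c_0,m_0>0$ such that, for every $m\ge m_0$, there is an $(\varepsilon,\exp(c_0m))$-trap with at most $m$ links.*

For small noise the exponent can be taken linear in the update rate.

**Theorem 3.** *There are absolute constants $c_1,C_1>0$ such that, whenever*
$$\eta\le c_1,\qquad \beta\ge C_1\log(1/\eta),\qquad m\ge C_1\beta/\eta,$$
*there is a $(1/2,\exp(c_1\eta m))$-trap with at most $m$ links.*

The upper bounds hold for all toll policies, including centralized ones and those with memory.

**Theorem 4.** *Let $D\le1$ and let $w(t)$ be any measurable toll signal. Every solution of (1) satisfies:*

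*(a) $\limsup\mathcal L\le\exp(2m+2)$;*

*(b) $\limsup\mathcal L\le1+8\eta m$, if $\eta m\le1/4$;*

*(c) $\limsup\mathcal L\le4$, if the network is acyclic.*

Let $\mathcal W(m,\eta,\beta)$ be the supremum of $\limsup\mathcal L$ under marginal cost tolls, over all initial conditions and all networks with at most $m$ links and $D\le1$. The three theorems give the following.

**Corollary 5.** *For fixed $\eta,\beta>0$, $\log\mathcal W(m,\eta,\beta)=\Theta(m)$. Moreover, $\mathcal W\le3$ for all $\beta$ when $\eta\le1/(4m)$, whereas for every fixed $k\ge C_1^2$ and all large $m$,*
$$\mathcal W\Big(m,\ \frac{k\log m}{m},\ C_1\log m\Big)\ge m^{c_1k}.$$

**Remark 6.** The stability theorem of [3] assumes tolls that are non-decreasing at all flows. Marginal cost tolls cannot have this property when delays are bounded, which is the reason for item 3. Above $\bar f_e$, keep $w_e$ constant and redefine $T_e$ by $T_e'=w_e/f$. The new network satisfies all the hypotheses of [3], and a tail of our solution is still a solution. On that tail $\max_ef_e\ge\mathcal L/m$, while equilibrium flows are at most $1$. Therefore
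$$\delta(\eta)\ge \exp(c_0m)/m-1 .$$
This is consistent with [3], where the network is fixed before $\eta$ tends to zero.

## IV. UPPER BOUNDS FOR ARBITRARY TOLLS

### A. Proof of Theorem 4(a)

We first show that, at any time, every node has a route to $d$ with
$$\sum_{e\text{ on the route}}\log(1/G_e)\le m/2.\tag{2}$$
Let $U$ be a nonempty set of nodes with $d\notin U$, and let $v$ maximize $y_v$ in $U$. Every path through $v$ leaves $U$, so the links leaving $U$ satisfy $\sum y_e\ge y_v$, and hence $\sum G_e\ge1$. Let $\pi_v$ be the distance from $v$ to $d$ for the lengths $\log(1/G_e)$. Taking $U=\{v:\pi_v>s\}$ and integrating over $s$ gives
$$\max_v\pi_v\le\sum_eG_e(\pi_{\theta_e}-\pi_{\kappa_e})_+\le\sum_eG_e\log(1/G_e)\le m/2 .$$

Now let $W=\sum_e\int_0^{x_e}\frac{\mu_e(s)}{1+\mu_e(s)}\,ds$. Then
$$\dot W=1-\lambda_d-\sum_e\Big(\frac{1+G_e\lambda_{\theta_e}}{1+f_e}-1\Big).$$
Let $e_0$ carry the largest flow, and let $e_1,\dots,e_k$ be a simple route from its head satisfying (2), with $k=0$ if that head is $d$. Since $s-1\ge\log s$, the summand of $e_i$, $i\ge1$, is at least
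$$\log G_{e_i}+\log(1+f_{e_{i-1}})-\log(1+f_{e_i}).$$
Every other summand is at least $-1$, and $\lambda_d\ge\log(1+f_{e_k})$. Hence
$$\dot W\le1+3m/2-\log(1+f_{e_0}).$$
As $\mu_e(s)\ge s$, we have $W\le\mathcal L\le mf_{e_0}$ and $\mathcal L\le2W+m$. It follows that $\limsup(1+W/m)\le\exp(1+3m/2)$, and so
$$\limsup\mathcal L\le2m\exp(1+3m/2)\le\exp(2m+2).\qquad\blacksquare$$

### B. Proof of Theorem 4(b)

The only property of the preference dynamics used here is that $\dot z\ge-\eta z$ for large $t$.

Put $r_e=f_e/y_e$, and $r_v=\lambda_v/y_v$ for $v\ne d$. Then $r_o=1$ and $\dot x_e=y_e(r_{\theta_e}-r_e)$. On both nodes and links put $h=(r-1)_+$, and define
$$\Psi=\sum_e\int_0^{x_e}\Big(\frac{\mu_e(s)}{y_e}-1\Big)_+ds,\qquad N^2=\sum_pz_p\max_{e\in p}h_e^2 .$$
The substitution $r=\mu_e(s)/y_e$ and the bound $M_e\le\tau_e$ give $2\Psi\le\sum_e\tau_ey_eh_e^2\le N^2$. In the same way, the variation of $y$ contributes to $\dot\Psi$ at most
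$$\eta\sum_e\tau_ey_e(h_e+h_e^2/2)\le\eta(N+N^2/2).$$

The variation of $x$ contributes $\sum_ey_eh_e(r_{\theta_e}-r_e)$. Add the terms $h_v\sum_{\kappa_e=v}y_e(r_e-r_v)$ for $v\ne o,d$, which all vanish. The total becomes
$$\sum_pz_p\sum_{i\ge1}h_i(r_{i-1}-r_i),$$
where $i=0,1,\dots$ runs through the nodes and links of $p$ in order, omitting $d$. The inner sum has at most $2m$ terms, and $h_0=0$. It is therefore at most
$$\sum_ih_i(h_{i-1}-h_i)\le-\frac12\sum_i(h_i-h_{i-1})^2\le-\frac{\max_ih_i^2}{4m}.$$
For $\eta m\le1/4$ we obtain $\dot\Psi\le\eta N-N^2/(8m)$. Since $N\ge\sqrt{2\Psi}$, this gives $\limsup\sqrt{2\Psi}\le8\eta m$.

Finally, $\mu_e'\ge1/\tau_e$ implies $2\Psi\ge\sum_e(x_e-\mu_e^{-1}(y_e))_+^2/(\tau_ey_e)$. Also $\sum_e\mu_e^{-1}(y_e)\le\sum_e\tau_ey_e\le1$. The Cauchy–Schwarz inequality yields $\mathcal L\le1+\sqrt{2\Psi}$. $\blacksquare$

### C. Proof of Theorem 4(c)

Let $\ell_v$ be the largest $\tau$-length of a route from $v$ to $d$. By acyclicity, $\tau_e+\ell_{\kappa_e}\le\ell_{\theta_e}\le1$. The function $S=\sum_e(1+\tau_e+\ell_{\kappa_e})x_e$ lies between $\mathcal L$ and $2\mathcal L$, and
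$$\dot S\le1+\ell_o-\sum_e\tau_ef_e\le2-S/2 .$$
Hence $\limsup\mathcal L\le4$. $\blacksquare$

## V. CONSTRUCTION OF THE TRAPS

We work in a convenient unit of time and rescale at the end. In Sections V-A to V-D we assume
$$\eta\le\eta_0,\qquad\beta\ge\eta^2,$$
where $\eta_0$ is a small absolute constant. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ and are uniform in all other parameters.

The construction also involves an integer $n$, an extra delay $\Lambda\ge0$, and a small $\nu>0$, which is chosen last. Constants in $O_*(\nu)$ may depend on $\eta,\beta,n,\Lambda$.

### A. The network

The topology is shown in Fig. 1. It has $4n+6$ links. Its four paths $LL,LR,RL,RR$ are named by their entry and exit nodes.

```
  o --1--> . --2--> . --3--> L -----------> d
  |                          ⇅              ^
  |                          :              |
  |                          ⇅              |
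  +------------------------> R -------------+
```
*Fig. 1. The nodes $L$ and $R$ are joined by a two-way street with $2n$ blocks.*

Each link has a nominal delay $t_e$.

| Link | Nominal delay |
|---|---|
| $1,2,3$ | $1$ |
| $o\to R$ | $t_0\in[3,4]$ |
| $L\to d$ | $\Lambda+1+\Delta$, with $\Delta\in[0,1]$ |
| $R\to d$ | $\Lambda+1$ |
| street link towards the middle node | $1/n$ |
| street link away from the middle node | $3/n$ |

Define $Q$, $J$, $\alpha$, $u_-$ and $f^\circ$ by
$$Q=(1000\eta)^{-3/4},\qquad J=\min\Big\{1,\frac{\log(1+2Q)}\beta\Big\},\qquad \mathrm e^{\beta J}=1+2\alpha Q,$$
$$u_-=\frac1{1+\mathrm e^{\beta J}},\qquad f^\circ=(1+\alpha)u_- .$$
Then $\eta^3\le\alpha\le1$, $\beta J\le\log(1/\eta)$ and $(1+\alpha Q)u_-=1/2$.

Let $\zeta:\mathbb R_+\to[0,1)$ be smooth and strictly increasing, with $\zeta(s)=s$ on $[0,1/2]$. Let $\chi$ be smooth and non-decreasing, equal to $0$ up to $f^\circ$ and to $1$ from $f^\circ+\nu$ on. We set
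$$M_e(f)=t_e\big(1+\nu\zeta(\nu f)\big),$$
and on link 3 we add
$$j_\nu(f)=J\chi(f)+J\int_0^{\min\{f,2f^\circ\}}\frac{\chi(s)}s\,ds .$$
These links are admissible. For small $\nu$ we have $1\le M_1,M_2,M_3\le3$, and the delay and marginal cost of every path lie in $[\Lambda,\Lambda+11]$.

On $[0,2f^\circ]$ the term $j_\nu$ adds exactly $J\chi$ to the marginal cost toll. Hence the toll is non-decreasing on $[0,2f^\circ]$ for link 3, and on $[0,1/(2\nu)]$ for all other links.

We tune $\Delta$ and $t_0$ to a number $\bar u\in[u_-,1/2]$ fixed in Section V-B. At nominal costs, the logit probabilities of crossing the street, given entry at $L$ or at $R$, are
$$q_L=\frac1{1+\mathrm e^{\beta(4-\Delta)}},\qquad q_R=\frac1{1+\mathrm e^{\beta(4+\Delta)}} .$$
The ratio $q_L/q_R$ equals $1$ at $\Delta=0$ and is at least $\mathrm e^{\beta\Delta}$. Since $(1-\bar u)/\bar u\in[1,\mathrm e^{\beta J}]$, we can choose $\Delta\in[0,J]$ with
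$$q_L\bar u=q_R(1-\bar u).\tag{3}$$
We then define $t_0$ by
$$\mathrm e^{\beta(t_0-3)}=\frac{1+\mathrm e^{-\beta(4+\Delta)}}{\mathrm e^{-\beta\Delta}+\mathrm e^{-4\beta}}\in[1,\mathrm e^{\beta\Delta}],$$
which makes the two entries equally likely at nominal costs. Under marginal cost tolls, whatever the other flows are,
$$F_{LL}+F_{LR}=\frac1{1+\mathrm e^{\beta j_\nu(f_3)}}+O_*(\nu).\tag{4}$$

### B. Oscillation of the preferences

Put
$$u=z_{LL}+z_{LR},\qquad\xi=\frac{z_{LR}-z_{RL}}{z_{LR}+z_{RL}} .$$
At every interior node of the street, a fraction $(1+\xi)/2$ of the flow turns towards $R$. The approximate period and amplitude of $\xi$ will be
$$H=(24(1+J))^{1/3}Q^{2/3},\qquad\sigma=\alpha\eta H .$$
Note that $0.008\le\eta H^2\le0.014$.

**Lemma 7.** *There is a choice of $\bar u$ such that, for small $\nu$, the following holds under marginal cost tolls, from $x=0$ and uniform $z$ and from all nearby initial conditions. There are times $s_0<s_1<\cdots$ with $H/2\le s_{k+1}-s_k\le2H$ such that*
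$$\int_{s_k}^{s_{k+1}}\xi^2\,dt\ge\frac{\sigma^2H}{500},\qquad\Big|\int_{s_k}^{s_{k+1}}\xi\,dt\Big|\le\frac{\sigma^2H}{10^4}.\tag{5}$$
*Moreover, $|\xi|\le2\sigma$, $|\dot\xi|\le1$, $u\le3/5$ and $f_3\le3f^\circ/2$ for $t\ge s_0$.*

*Proof.* Write $f_0=u$ and $f_i=f^\circ+u_-\alpha\eta\,a_i$ for $i=0,\dots,3$. On links $1,2,3$ we have $M_i(f_i)\dot f_i=f_{i-1}-f_i$.

We first study the limit system $\nu=0$. Here $j_\nu$ is replaced by $j$, which is $0$ for $f_3<f^\circ$ and $J+J\log\min\{f_3/f^\circ,2\}$ for $f_3>f^\circ$. By (4), this system is
$$\dot a_1=a_0-a_1,\qquad\dot a_2=a_1-a_2,\qquad(1+j)\dot a_3=a_2-a_3,$$
$$\dot a_0=\begin{cases}Q-1-\eta a_0,&a_3<0\quad\text{(a pulse)},\\-1-\eta a_0-P(a_3),&a_3>0\quad\text{(a descent)},\end{cases}\tag{6}$$
where $P=\big(u_--(1+\mathrm e^{\beta j})^{-1}\big)/(u_-\alpha)$. For $a_3>0$,
$$0\le dj/da_3\le J\alpha\eta,\qquad P(0^+)=0,\qquad0\le P'\le\eta\log(1/\eta).$$
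The limit system does not depend on $\bar u$.

*Step 1: descents forget their starting point.* Call a descent *long* if it starts with
$$H/2\le a_0\le2H,\qquad 0<a_1,a_2\le5H,\qquad 0\le a_3\le5H.$$
The solution stays in the box $\{|a_i|\le5H,\ a_3\ge0\}$ as long as the descent lasts and $a_0\ge-10$. In this box $\dot a_0=-1+o(1)$ and $j=J+o(1)$.

While $a_0>0$ the other coordinates stay positive, so the descent lasts longer than $H/3$. The differences $k_i=a_i-a_{i-1}$ satisfy
$$\dot k_1=1+o(1)-k_1,\qquad\dot k_2=k_1-k_2,\qquad\dot k_3=k_2-k_3/(1+j).$$
After time $H/3$ they equal $1$, $1$ and $1+J$, up to $o(1)$. Thus the descent ends, with $\dot a_3=-1+o(1)$, at
$$a=-(3+J,\ 2+J,\ 1+J,\ 0)+o(1).\tag{7}$$

Now use $-a_0$ as the independent variable. Since $H\eta\log(1/\eta)=o(1)$, the Jacobian of the resulting equation for $(a_1,a_2,a_3)$ is, throughout the box,
$$\begin{pmatrix}-1&0&0\\1&-1&0\\0&\frac1{1+J}&-\frac1{1+J}\end{pmatrix}+o(1).$$
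The box is convex. Hence the distance between two descents, taken at equal values of $a_0$, is multiplied by at most $C\mathrm e^{-cs}$ when $a_0$ decreases by $s$. As both end transversally, the end points of any two long descents are within $CH\mathrm e^{-cH}\le\eta^6/2$ of each other.

Fix one such end point $a^*$ and put
$$\Sigma=\{a:\ a_3=0,\ \|a-a^*\|\le\eta^6\}.$$

*Step 2: pulses.* A solution starting in $\Sigma$ begins with a pulse, during which (6) is affine. By (7), for $0<t=O(Q^{-1/3})$,
$$a_0=(1+o(1))Qt+O(1),\qquad a_1=(1+o(1))Qt^2/2+O(1),$$
$$a_2=Qt^3/6-(1+J)+o(1),\qquad a_3/t=Qt^3/24-(1+J)+o(1).$$
The pulse therefore ends at time $(1+o(1))H/Q$, with
$$a_0=(1+o(1))H,\qquad 0<a_1<H,\qquad a_2=3(1+J)+o(1).$$
A long descent follows, and it ends within $\eta^6/2$ of $a^*$. We call the pulse and the descent together a *round*. A round lasts $(1+o(1))H$.

*Step 3: start-up.* From $x=0$ and $u=1/2$, the preference $u$ stays at $1/2$ and $f_1>f_2>f_3$ increase until $f_3=f^\circ$. At that time $a_0>a_1>a_2>0$ and $a_0>H$, and a descent begins.

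While $a_0\ge H$, the inequalities $0\le a_i\le(i+1)a_0$ for $i=1,2,3$ persist. Indeed, where $a_i=(i+1)a_0$ we have $\dot a_i\le-a_0/3$, whereas $|\dot a_0|=o(a_0)$. Once $a_0$ reaches $H$, the remaining descent is long, so it also ends within $\eta^6/2$ of $a^*$.

*Step 4: choice of $\bar u$.* Let
$$\Xi(u)=\frac{u-\bar u}{u(1-\bar u)+\bar u(1-u)} .$$
By the intermediate value theorem, there is a $\bar u$ between the extreme values of $u$ on the round from $a^*$ such that $\int\Xi\,dt=0$ on that round.

On every round $u_-\le u\le\min\{3u_-,1/2\}$, so the denominator of $\Xi$ lies in $[u_-,6u_-]$. During the descent, $a_0$ sweeps an interval of length $(1+o(1))H$ at speed $1+o(1)$. Therefore every round satisfies
$$|\Xi|\le(1+o(1))\sigma,\qquad\int\Xi^2\,dt\ge(1-o(1))\frac{\sigma^2H}{36\cdot12}.\tag{8}$$

Compare any round with the one from $a^*$. Their pulses solve the same affine equation and end transversally. So their durations differ by $O(\eta^6)$ and their end points by $O(Q\eta^6)$. By Step 1, the descents then differ by $O(HQ\eta^6)$ at equal values of $a_0$. On a descent, $\int\Xi\,dt=\int\Xi\,|\dot a_0|^{-1}da_0$. Since $\sigma\ge c\eta^{7/2}$, every round satisfies
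$$\Big|\int\Xi\,dt\Big|=O(\sigma H\cdot HQ\eta^6)=o(\sigma^2H).\tag{9}$$

*Step 5: positive $\nu$.* Outside the layer $f^\circ\le f_3\le f^\circ+\nu$, the true equations for $a$ differ from (6) by $O_*(\nu)$, whatever the state of the other links. Inside the layer the velocity is bounded independently of $\nu$, and $\dot a_3=(a_2-a_3)/M_3$. At every switch considered above, $a_2$ is bounded away from zero, so the layer is crossed in time $O_*(\nu)$.

Gronwall's inequality, applied phase by phase, keeps the true solution within $O_*(\nu)$ of the limit solution during the start-up and during one round from any point of $\Sigma$. The limit solutions end within $\eta^6/2$ of $a^*$. For small $\nu$ the true solution therefore reaches the relative interior of $\Sigma$ transversally, and it returns there after every round. By continuity, so do solutions with nearby initial conditions.

Since $F_{LR}=q_L(F_{LL}+F_{LR})+O_*(\nu)$, equation (1) gives $z_{LR}=q_Lu+O_*(\nu)$ for large $t$. Likewise $z_{RL}=q_R(1-u)+O_*(\nu)$. By (3), $\xi=\Xi(u)+O_*(\nu)$ for large $t$. Finally,
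$$|\dot\xi|\le\frac\eta2\Big|\frac{F_{LR}}{z_{LR}}-\frac{F_{RL}}{z_{RL}}\Big|=O(\eta Q)\le1 .$$
The lemma follows from (8) and (9), taking the $s_k$ to be the sufficiently late return times to $\Sigma$. $\blacksquare$

### C. Confinement in the street

**Lemma 8.** *If $\alpha^2\eta n\ge C(\beta+\log(1/\eta))$ and $\nu$ is small, the solutions of Lemma 7 satisfy $\liminf\mathcal L\ge\exp(c\alpha^2\eta n)$.*

*Proof.* We construct weights on the links such that the weighted mass is almost non-decreasing. We describe them on the half of the street next to $L$. On the other half we use the same definitions with $-\xi$ in place of $\xi$.

Number the nodes $0,\dots,n$ from the end to the middle. Let $I_i$ be the inward link with head $i$, for $1\le i\le n$. Let $O_i$ be the outward link with head $i$, for $0\le i<n$.

*Step 1: the drift.* Put
$$V=\frac\xi{2-\xi},\qquad\rho=\frac{\sigma^2}{10^4},\qquad g=V-\rho .$$
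We have $V\ge\xi/2+\xi^2/5$ and $|g|\le2\sigma$. By (5), $\int g\ge\rho H$ on each interval $[s_k,s_{k+1}]$. Since $\sigma H\le0.014$, for $t'\ge t\ge s_0$,
$$\int_t^{t'}g\ \ge\ \frac\rho2(t'-t)-9\sigma H\ \ge\ \frac\rho2(t'-t)-\frac14 .\tag{10}$$

Let $\Gamma$ be a primitive of $g$, and put
$$\underline\Gamma(t)=\min_{t'\ge t}\Gamma(t'),\qquad b=\Gamma-\underline\Gamma.$$
The function $\underline\Gamma$ is non-decreasing, $2\sigma$-Lipschitz, and locally constant where $b>0$. Thus $\dot b\le g$, and (10) gives $0\le b\le1/4$. Again by (10), $\underline\Gamma$ gains at least $1$ over any interval of length $3/\rho$. Within every such interval, therefore, $b=0$ on a set of measure at least $1/(2\sigma)\ge1$.

*Step 2: the weights.* Let $\gamma=c\rho$, with $c$ small, and define
$$\psi_{O_i}=\mathrm e^{\gamma(nb-i)},\qquad\psi_{I_i}=\mathrm e^{\gamma(nb-i-2V)},\qquad\phi_e=(1-\psi_e)_+ .$$
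Put $\phi_e=0$ off the street. Write $\bar\phi_v=\sum_{\theta_e=v}G_e\phi_e$, and similarly $\bar\psi_v$. The function $Y=\sum_e\phi_ex_e$ satisfies $Y\le\mathcal L$ and
$$\dot Y=\sum_ex_e\Big[\dot\phi_e+\frac{\bar\phi_{\kappa_e}-\phi_e}{T_e}\Big].\tag{11}$$

For $1\le i<n$, the identity $\xi+(1+\xi)V=3V$ gives
$$\bar\psi_i=\mathrm e^{\gamma(nb-i)}\Big(\frac{1+\xi}2\mathrm e^{-\gamma(1+2V)}+\frac{1-\xi}2\mathrm e^{\gamma}\Big)=\mathrm e^{\gamma(nb-i)}\big(1-3\gamma V+O(\gamma^2)\big).$$
Thus $\bar\psi_i/\psi_e-1$ equals $-3\gamma V+O(\gamma^2)$ for $e=O_i$, and $-\gamma V+O(\gamma^2)$ for $e=I_i$. The delays of these links are $3/n$ and $1/n$, within a factor $1+\nu$. Using $\dot b\le V-\rho$ and $|\dot\xi|\le1$, we get in both cases
$$\dot\psi_e+\frac{\bar\psi_i-\psi_e}{T_e}\le n\gamma\psi_e\big(-\rho+C(\gamma+\nu+1/n)\big)\le0 .\tag{12}$$
The last inequality holds when $\nu,1/n\le\gamma$. Our assumptions ensure this, because $\gamma$ is of order $\alpha^2\eta$.

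*Step 3: the balance.* Where $\phi_e=0$, the bracket in (11) is almost everywhere nonnegative. This covers the links off the street, and also $O_0$, since $b\ge0$. Where $\phi_e>0$ and the head of $e$ is not the middle node, the bracket is nonnegative by (12) and $\bar\phi\ge1-\bar\psi$.

Only the two links $I_n$ remain. All four links at the middle node have $\psi\le\mathrm e^{-\gamma n/2}\le1/2$. The bracket of $I_n$ is therefore at least $-\omega\phi_{I_n}$, where $\omega=Cn\,\mathrm e^{-\gamma n/2}$.

The link $o\to R$ provides a source. Its inflow is $1-u\ge2/5$, so its flow is eventually at least $1/3$. Path costs differ by at most $11$, so eventually $z_{RL}\ge\mathrm e^{-11\beta}/5$, and at least this fraction of the flow at $R$ enters the street. When $b=0$ on that half, $\phi_{I_1}\ge\gamma/2$. Hence, for large $t$,
$$\dot Y\ge\frac{\gamma\,\mathrm e^{-11\beta}}{30}\,\mathbf 1\{b=0\}-\omega Y .$$
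Summing over intervals of length $3/\rho$ gives
$$\liminf Y\ge\frac{\gamma\,\mathrm e^{-11\beta}}{30\,(\mathrm e^{3\omega/\rho}-1)} .$$
As $\alpha\ge\eta^3$, the assumption on $n$ implies $\gamma n\ge C(\beta+\log(1/\gamma))$, with $C$ as large as we wish. Then $3\omega/\rho\le1$, and the right side is at least
$$c\gamma^2n^{-1}\mathrm e^{\gamma n/2-11\beta}\ge\mathrm e^{\gamma n/4}.\qquad\blacksquare$$

### D. Constant tolls

The marginal cost of link 3 rises steeply at $f^\circ$, but its delay does not. This is why the oscillation disappears when the tolls are constant.

**Lemma 9.** *For small $\nu$, every constant toll vector and every initial condition give $\limsup\mathcal L\le\Lambda+12$.*

*Proof.* All constants below are independent of the tolls and of the initial condition. The running average $\bar j$ of $j_\nu$ is non-decreasing, with slope at most $2J/f^\circ$. For some $K_w>0$ depending on the tolls,
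$$F_{LL}+F_{LR}=\Phi(f_3)+O_*(\nu),\qquad\Phi(f)=\frac1{1+K_w\,\mathrm e^{\beta\bar j(f)}} .$$
The function $\Phi$ is non-increasing, with Lipschitz constant $\ell\le(1+Q)\log(1+2Q)$. In particular $\eta\ell=o(1)$. Let $u^*$ be its fixed point.

Write $[\![h]\!]=\limsup|h(t)|$. For $i=1,2,3$,
$$\frac d{dt}(f_{i-1}-f_i)=\dot f_{i-1}-\frac{f_{i-1}-f_i}{M_i},$$
so $[\![\dot f_i]\!]\le[\![f_{i-1}-f_i]\!]\le3[\![\dot f_{i-1}]\!]$. Hence $[\![f_3-u]\!]\le39[\![\dot u]\!]$, and
$$\dot u=\eta(\Phi(u)-u+r),\qquad[\![r]\!]\le39\ell\,[\![\dot u]\!]+O_*(\nu).$$
Since $\Phi(u)-u$ has slope at most $-1$, scalar comparison gives
$$[\![u-u^*]\!]\le[\![\Phi(u)-u]\!]\le[\![r]\!].$$
Therefore $[\![\dot u]\!]\le2\eta[\![r]\!]\le[\![\dot u]\!]/2+O_*(\nu)$. As $[\![\dot u]\!]\le\eta$ is finite, it follows that $[\![f_3-u^*]\!]=O_*(\nu)$.

Every path cost is thus eventually within $O_*(\nu)$ of a constant. So $F_p$, and then $z_p$, is eventually within a factor $1+O_*(\nu)$ of one positive constant. Consequently $\dot z\ge-\eta'z$ for large $t$, with $\eta'=O_*(\nu)$. After rescaling, the proof in Section IV-B gives
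$$\limsup\mathcal L\le D\big(1+8\eta'D(4n+6)\big).$$
Since $D\le\Lambda+11$, this is at most $\Lambda+12$ for small $\nu$. $\blacksquare$

### E. Proofs of Theorems 2 and 3

Given $\eta,\beta,\varepsilon$, choose $s\le\varepsilon/12$ so small that $s\eta\le\eta_0$ and $s\beta\ge(s\eta)^2$. Build the network for the parameters $(s\eta,s\beta)$, with
$$\Lambda=1/s-12,\qquad n=\lfloor(m-6)/4\rfloor,$$
and scale it by $s$. Its path delays lie in $[1-\varepsilon,1]$.

Lemma 9 gives item 1 of Definition 1. For large $m$, Lemma 8 gives item 2 with $K=s\exp(c\alpha^2s\eta n)$, where $s$ and $\alpha$ do not depend on $m$.

For item 3, Lemma 7 gives $\limsup f_3<2f^\circ$. Every link has delay at least $s/n$, so Theorem 4(a) gives $\limsup f_e\le(n/s)\exp(2m+2)$. This is below $1/(2\nu)$ for small $\nu$. Theorem 2 follows.

For Theorem 3 take $s=1/24$. If $c_1$ is small and $C_1$ is large, the hypothesis on $\beta$ gives $\alpha=1$, and the hypothesis on $m$ gives the condition of Lemma 8. Since $\eta m\ge C_1\beta$ is large, the factor $s$ is absorbed in the exponent, and $K\ge\exp(c_1\eta m)$. $\blacksquare$

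## VI. CONCLUSIONS

On networks with cycles, dynamic marginal cost tolls can lose a factor exponential in the number of links, at every fixed update rate and noise level, even where constant tolls are nearly optimal. For networks of unit duration, the exponential order is the worst possible. A guarantee that is uniform in the network and the noise requires an update rate of order $1/m$, up to a logarithmic factor. So although the tolls can be computed locally, the update rate at which they are safe depends on the size of the network.

Our examples are worst-case ones. They are tuned to $\eta$ and $\beta$, they use the fact that the local routing rule lets vehicles revisit nodes, and their street must carry exponentially large flows without congesting. It remains open how large the loss can be with moderate capacities, and whether the exponent $\eta m$ of Theorem 3 has a matching upper bound for $1/m\ll\eta\ll1$.

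## REFERENCES

[1] M. Beckmann, C. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*, Yale University Press, 1956.

[2] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Stability analysis of transportation networks with multiscale driver decisions," *SIAM J. Control Optim.*, vol. 51, no. 1, pp. 230–252, 2013.

[3] R. Maggistro and G. Como, "Stability and optimality of multi-scale transportation networks with distributed dynamic tolls," arXiv:1803.07959, 2018.

[4] G. Como and R. Maggistro, "Distributed dynamic pricing of multiscale transportation networks," *IEEE Trans. Automat. Control*, vol. 67, no. 4, pp. 1625–1638, 2022.

[5] G. Bianchin and F. Pasqualetti, "Navigation systems may deteriorate stability in traffic networks," arXiv:2003.10018, 2020.

[6] L. Graf, L. Ritter, and L. Vargas Koch, "Long-term behavior of Nash flows over time with tolls," arXiv:2611.36526, 2026.

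[7] L. Graf and T. Harks, "The price of anarchy for instantaneous dynamic equilibria," arXiv:2007.07794, 2020.

[8] C. Avin, M. Koucký, and Z. Lotker, "Cover time and mixing time of random walks on dynamic graphs," *Random Structures & Algorithms*, vol. 52, no. 4, pp. 576–596, 2018.

[9] T. Sauerwald and L. Zanetti, "Random walks on dynamic graphs: Mixing times, hitting times, and return probabilities," arXiv:1903.01342, 2019.

[10] Ya. Z. Tsypkin, *Relay Control Systems*, Cambridge University Press, 1984.

[11] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, pp. 57–265, 2002.
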